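# Semantic DMN with Arithmetic: Reasoning About Computed Decisions over Ontologies with Order Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision knowledge base (DKB) combines DMN decision tables with a description logic ontology. Calvanese, Montali, Dumas, and Maggi showed that the main verification tasks for DKBs are in ExpTime when the ontology is in ALCH and all datatype predicates are unary. We prove that these tasks are ExpTime-complete in a much larger setting. The tables may compute with linear arithmetic over the integers and rationals, and with polynomial arithmetic over the reals. The ontology may be in ALCHIQ or ALCHOQ, and may compare values of neighbouring objects, including the integers on which the tables compute. We require that the ontology does not mention the computed outputs, and that its own arithmetic axioms avoid the features it compares across objects. Dropping either requirement leads to undecidability. Under the same requirements, adding the integer function $2^x$ makes the tasks Tower-complete, and any extension of the arithmetic gives decidable tasks exactly when its quantifier-free satisfiability problem is decidable.

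## 1 Introduction

In the *Decision Model and Notation* (DMN) standard (OMG 2016), operational decisions are written as tables, and tables are connected into *decision requirements graphs* (DRGs). Whether a DRG is correct depends on which inputs can occur, and this is a matter of background knowledge. Calvanese et al. (2019) made this precise by pairing a DRG with a description logic (DL) ontology in a *decision knowledge base* (DKB). They considered seven tasks: compatibility with three hit policies, the input/output relationship, output coverage, completeness, and output determinability. Their main result is that all seven are in ExpTime for ontologies in $\mathsf{ALCH}(\mathfrak D)$.

That result rests on datatype predicates being unary. A table can test an attribute against constants, but it cannot add two attributes, although the S-FEEL language of DMN has arithmetic expressions. Likewise, the ontology cannot say that the inspection of a ship precedes its departure.

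Each limitation can be lifted separately. Arithmetic is harmless if it stays within one object (Haarslev et al. 2001; Alrabbaa et al. 2023). Order comparisons between different objects keep reasoning in ExpTime over the rationals (Borgwardt et al. 2024; Baader et al. 2025) and over the integers (Labai et al. 2020; Demri and Quaas 2025; Demri and Gu 2026). The free combination of the two is undecidable (Lutz 2004). None of these upper bounds covers a table that computes with values which the ontology compares across objects.

In this work we determine the complexity of that combination. The ontology is in ALCHIQ or ALCHOQ, with comparisons between an object and its neighbours. It does not mention the outputs of the DRG, and its arithmetic axioms avoid the compared features. The tables may compute with all features. We show the following.

1. With linear arithmetic over the integers and rationals and polynomial arithmetic over the reals, each of the seven tasks is **ExpTime-complete** (Theorem 3). The upper bound of Calvanese et al. for DKBs is a special case.
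2. For any extension of this arithmetic, the tasks are decidable **if and only if** satisfiability of its quantifier-free constraints is decidable (Theorem 4).
3. With the integer function $2^x$, each task is **Tower-complete** (Theorem 5). This holds although reasoning in the ontologies used for the lower bound is in ExpTime, and integer programming with $2^x$ is in NP.

All three results come from studying the integer values that an ontology admits for given objects. Once the order of these values is fixed, admissibility depends only on the gaps between them, and is preserved when the gaps grow. The minimal admissible gaps can be of non-elementary size, so an exponential-time algorithm cannot list them. With linear arithmetic, however, each gap is either exponentially bounded or can be made as large as needed. It therefore suffices to ask the ontology about gaps that are either small or arbitrarily large, and we answer such questions by solving a game.

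Section 2 gives an example. Section 3 defines the ontology and decision languages and proves the results on ontologies. Section 4 defines DKBs and their reasoning tasks, whose complexity is settled in Section 5. Sections 6 and 7 contain related work and conclusions.

## 2 Case Study

We extend the port scenario of Calvanese et al. (2019) with billing.

**Background domain knowledge.** A tanker has an arrival day, a departure day, and a load, all integers. Between arrival and departure it is first inspected and then cleaned, on separate days:

$$\mathit{Tanker}\sqsubseteq \exists(\mathit{arr},\ \mathit{inspection}{\cdot}\mathit{day},\ \mathit{cleaning}{\cdot}\mathit{day},\ \mathit{dep}).(x_1<x_2<x_3<x_4)\ \sqcap\ [\mathit{load}\ge 0].$$

**Decision logic.** A first table computes $\mathit{fee}=500\cdot(\mathit{dep}-\mathit{arr})+2\cdot\mathit{load}$. A second table selects a payment method, and has rules only for $\mathit{fee}\ge1500$.

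**Challenges.** The second table looks incomplete, yet every tanker gets a payment method, because $\mathit{dep}-\mathit{arr}\ge3$. No axiom states this inequality. It follows from the existence of two other objects and from the discreteness of the integers, and it would fail if days were rational. With recursive axioms, such bounds can arise from objects far away from the ship.

## 3 Sources of Decision Knowledge

### 3.1 Datatypes and Arithmetic

Our datatypes are the integers, the rationals, the reals, and the strings. Numeric constants are integers or fractions written in binary. Each *feature* has one datatype. The *basic terms* are as follows.

- *Integer terms* are built from integer features and constants by addition and multiplication with integer constants. They also include $\lfloor t\rfloor$ for rational terms $t$.
- *Rational terms* are built from rational features, rational constants, and integer terms by addition and multiplication with rational constants.
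- *Real terms* are built from real features and rational constants by addition, multiplication, and division.
- *String terms* are string features and constants.

An *atom* relates two terms of one datatype by $=$ or $\ne$ or, for numbers, by $<,\le,>,\ge$. A *constraint* is a Boolean combination of atoms. It is evaluated under a partial assignment of values to features. A term is undefined if it contains an undefined feature or a division by zero, and an atom with an undefined side is false. Thus $t=t$ says that $t$ is defined. We write $t\simeq t'$ for "$t=t'$, or both are undefined".

We call this language *basic arithmetic*. An *arithmetic* is any extension of it by functions and predicates with a fixed interpretation. *Exponential arithmetic* adds the integer term $2^t$, defined for integers $t\ge0$.

**Lemma 1.** A basic constraint can be turned in exponential time into a list of *cases* of polynomial size, such that its solutions are the projections of the solutions of the cases. A case specifies which features are defined, and consists of three conjunctions over disjoint variables:

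- weak and strict linear inequalities over integer and rational variables;
- polynomial sign conditions over real variables;
- equalities and disequalities over strings.

Satisfiability is in ExpTime for basic constraints, and is elementary for exponential constraints.

*Proof.* Enumerate which subterms are defined and, for each atom with defined sides, how the sides compare. Keep the choices that respect the rules for definedness and make the constraint true. Introduce a variable $z$ for each defined subterm, with its defining condition. For $\lfloor t\rfloor$ this is $z\le t<z+1$, and for $t/t'$ it is $t'\neq0\wedge zt'=t$. For an undefined quotient with defined arguments, add $t'=0$.

Satisfiability of the linear part is in NP (Schrijver 1986), that of the real part is in PSpace (Canny 1988), and that of the string part is in P.

A term $2^t$ with $t$ defined contributes either $t\ge0\wedge z=2^t$ or $t<0$. We remove the rational variables by Fourier–Motzkin elimination. This leaves linear inequalities and equations $z=2^x$ over the integers, whose satisfiability is in NP (Chistikov et al. 2024, Theorem 1). ∎

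### 3.2 Logics with Datatypes

**Concepts and roles.** Fix an arithmetic. A *role* $R$ is a role name or the inverse of one. A *path* is a feature $F$ or an expression $R{\cdot}F$. Concepts are given by

$$C\ \longrightarrow\ \top\mid A\mid\{o\}\mid\neg C\mid C_1\sqcap C_2\mid{\ge}k\,R.C\mid\exists(w_1,\dots,w_k).\Theta\mid[\psi].$$

Here $A$ is a concept name, $o$ is a named object, and numbers are in binary. In a *comparison* $\exists(w_1,\dots,w_k).\Theta$, the $w_i$ are paths, and $\Theta$ is a Boolean combination of well-typed conditions $x_i\odot x_j$ and $x_i\odot c$, where $\odot$ is one of the operators $=,\ne,<,\le,>,\ge$ and $c$ is a constant. In a *local constraint* $[\psi]$, the formula $\psi$ is any constraint of the arithmetic. We use $\bot$, $\sqcup$, and $\exists R.C$ as the usual abbreviations.

**Knowledge bases.** A *TBox* is a finite set of concept inclusions, role inclusions, and role disjointness assertions. An *ABox* consists of finitely many assertions $C(o)$ and $R(o,o')$, and of one *ABox constraint*. The latter is a constraint of the arithmetic in which expressions $F(o)$ take the place of features. A *knowledge base* (KB) consists of a TBox and an ABox such that:

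- **(R1)** nominals $\{o\}$ and inverse roles do not both occur;
- **(R2)** no feature occurs both in a comparison and in a local constraint.

Features that occur in comparisons are *public*, and all others are *private*. The ABox constraint may mix the two kinds freely.

**Semantics.** Named objects denote themselves, and features denote partial functions from objects to values. At an object $d$, the path $F$ yields the $F$-value of $d$, if any, and $R{\cdot}F$ yields the $F$-values of the $R$-successors of $d$. The object $d$ satisfies $\exists(w_1,\dots,w_k).\Theta$ if one can pick a value $x_i$ from each $w_i$ so that $\Theta$ holds. It satisfies $[\psi]$ if its own feature values satisfy $\psi$. Everything else is standard (Baader et al. 2007).

This logic contains $\mathsf{ALCH}(\mathfrak D)$ over the S-FEEL datatypes, with all features private. Feature restrictions are local constraints, and feature assertions go into the ABox constraint. A feature inclusion becomes $[F_1=F_1]\sqsubseteq[F_1=F_2]$, and a feature disjointness becomes $[F_1=F_2]\sqsubseteq\bot$. A feature over the naturals is an integer feature with $[F<0]\sqsubseteq\bot$.

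### 3.3 Reasoning over Knowledge Bases

Fix a KB $K$ of size $n$. Let $O$ be its set of named objects, which we may assume to be nonempty, and let $\mathsf{cl}(K)$ be its set of subconcepts. We first separate the arithmetic from the rest of $K$.

**Types.** A *type* is a subset of $\mathsf{cl}(K)$ that, read as a truth assignment, respects $\top$, $\neg$, $\sqcap$, and the concept inclusions. For a type $\tau$, let $\mathsf{loc}(\tau)$ be the conjunction of all $\psi$ with $[\psi]\in\tau$ and all $\neg\psi$ with $[\psi]\in\mathsf{cl}(K)\setminus\tau$. The type is *feasible* if $\mathsf{loc}(\tau)$ is satisfiable.

**Frames.** The *anchors* are the integer $0$, the constants in comparisons, and the expressions $F(o)$ with $F$ public and $o\in O$. An *ordering* of a set of typed symbols consists of a total preorder for each numeric datatype and an equivalence relation for strings. A *frame* $f$ specifies:

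- for each $o\in O$, a feasible type $\tau_o$ that contains the concepts asserted for $o$, and contains a nominal $\{o'\}\in\mathsf{cl}(K)$ iff $o'=o$;
- which anchors $F(o)$ are defined;
- an ordering of the defined anchors, including the constants.

There are exponentially many frames. In a frame, the integer anchors form classes $a_0<\dots<a_p$, with $p$ polynomial in $n$. Values ordered in this way have the *gap vector* $(a_1-a_0,\dots,a_p-a_{p-1})$. We compare vectors componentwise.

**Skeletons.** A *skeleton* for $f$ is an interpretation of the concept names, roles, and public features that satisfies the TBox and the concept and role assertions, under two relaxations. Each $[\psi]$ is read as a concept name, and the constants in comparisons may be given arbitrary values of their datatypes. In addition, every object must have a feasible type, every $o\in O$ must have type $\tau_o$, and the anchors must be defined and ordered as $f$ says. Let $U_f$ be the set of gap vectors of skeletons for $f$.

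Let $\chi_f$ be the conjunction of the ABox constraint, the constraints $\mathsf{loc}(\tau_o)$ applied to each $o$, and the statement that the anchors are defined and ordered as in $f$. In $\chi_f$, constants have their true values.

**Lemma 2.** Each $U_f$ is upward closed. Moreover, $K$ is satisfiable iff, for some frame $f$, the constraint $\chi_f$ has a solution whose gap vector is in $U_f$.

*Proof.* Take a skeleton with gap vector $g$. Let $\nu$ assign values to the anchors that are ordered as in $f$ and have a gap vector at least $g$. For each numeric datatype, some strictly increasing map of the datatype into itself sends the skeleton's value of each anchor to its $\nu$-value. For the integers this holds because no gap decreases, and for the rationals and reals we take a piecewise linear map. For strings, a permutation does the same. Applying these maps to all values preserves all comparisons, so we obtain a skeleton whose anchors have the values $\nu$. This proves upward closure.

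A model of $K$ yields a frame $f$, a skeleton, and a solution of $\chi_f$ with the same gap vector. Conversely, let $\nu$ solve $\chi_f$ with gap vector in $U_f$. As just shown, there is a skeleton whose anchors have the values $\nu$. In particular, its constants have their true values. Give each named object its private values from $\nu$, and each other object of type $\tau$ private values satisfying $\mathsf{loc}(\tau)$. By (R2) this does not affect comparisons. Each $[\psi]$ now has its intended extension, so the result is a model of $K$. ∎

A *profile* is a vector $\pi\in(\mathbb N_{\ge1}\cup\{\omega\})^p$, where $\omega$ exceeds all numbers. It is *realizable* if $g\le\pi$ for some $g\in U_f$.

**Lemma 3.** There is a polynomial $q$ with the following property. Suppose we are given $K$, the list of its feasible types, a frame $f$, and a profile $\pi$ whose finite entries are at most $N$, where $N\ge2$.

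1. Realizability of $\pi$ is decidable in time $N^{q(n)}$.
2. If $\pi$ is realizable, then replacing each $\omega$ by $2^{N^{q(n)}}$ gives a vector in $U_f$.

*Proof.* We speak of the *inverse case* if $K$ has no nominals, and of the *nominal case* otherwise. In the inverse case, we close the role inclusions and disjointness assertions under inverting both sides. In the nominal case, "role" means role name, by (R1).

**Stars.** A *link* is a set of roles that respects the role inclusions and disjointness assertions. In a skeleton, the link from $d$ to $e$ is the set of roles containing $\langle d,e\rangle$. The *label* of an object consists of its type and its public values.

A *star* consists of a label, called its centre, and a list of *rays*. Each ray has a link, a label, and a positive multiplicity. In a star, ${\ge}k\,R.C$ is true if the multiplicities of the rays with $R$ in their link and $C$ in their type add up to at least $k$. A comparison is evaluated by taking $F$ from the centre, and $R{\cdot}F$ from the rays with $R$ in their link. The star is *correct* if each number restriction and comparison in $\mathsf{cl}(K)$ is true in it exactly when it belongs to the type of the centre.

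*Claim.* Let $d$ be an object of a skeleton and $Y$ a finite set of objects. There is a correct star centred at the label of $d$, with one ray of multiplicity $1$ for each object in $Y$, and polynomially many rays of at most exponential multiplicity for objects outside $Y$. The ray for $e$ carries the label of $e$ and the link from $d$ to $e$.

To prove this, start with $Y$. Add witnesses for the comparisons true at $d$, which takes at most $n^2$ objects. Then add $k$ witnesses for each ${\ge}k\,R.C$ true at $d$. With all multiplicities $1$ this gives a correct star, because false comparisons and number restrictions stay false on a subset of the objects.

Each object that is new in the last step has a vector in $\{0,1\}^n$ recording the number restrictions towards which it counts. Discard those with the zero vector. A sum of vectors from $\{0,1\}^n$ is also a nonnegative integer combination of $O(n\log n)$ of its summands (Eisenbrand and Shmonin 2006). Keep one object for each of these summands, with the coefficient as its multiplicity. All counts are unchanged, the witnesses for comparisons remain, and no new ray appears. This proves the claim.

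**Patterns.** We now replace values by symbols called *registers*. The defined anchors are registers. A *pattern* on a set of registers that includes them is an ordering extending that of $f$, together with an *offset* in $\{1,\dots,\pi_i-1\}$ for each integer register strictly between $a_{i-1}$ and $a_i$ with $\pi_i$ finite. Within one gap, offsets must compare as their registers do.

Values *match* a pattern if they induce its ordering, if $a_i-a_{i-1}=\pi_i$ for all finite $\pi_i$, and if each offset is the distance of its register from $a_{i-1}$. Correctness of a star depends on its values only through their ordering together with the constants. Hence it is also defined for stars over registers equipped with a pattern.

**Contexts and knots.** The *root context* has only the anchors as registers. Any other *context* consists of two labels over registers, called *self* and *parent*, a link from parent to self, and a pattern on their registers and the anchors.

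A *knot* over a non-root context is a correct star centred at self, with a pattern that extends the pattern of the context to all registers of the star. Its rays are of two kinds.

- *Fixed rays* have multiplicity $1$. In the inverse case there is one, carrying the parent and the inverse of the context's link. In the nominal case there is one for each $o\in O$, carrying an arbitrary link, the type $\tau_o$, and the defined anchors $F(o)$.
- *Children* have fresh registers and feasible types without nominals. Their number and multiplicities are bounded as in the claim.

A knot over the root context has one correct star for each $o\in O$, centred at $\tau_o$ and the anchors of $o$, and one pattern on all registers. Each star has its own children and one fixed ray for each $o'\in O$. The links of the fixed rays must contain the asserted roles. In the inverse case, the link from $o'$ to $o$ must be the inverse of the link from $o$ to $o'$, also when $o=o'$.

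Each child of a knot determines a context. The child becomes self, a copy of the centre of its star becomes parent, and the link and the pattern are inherited. Let $m$, polynomial in $n$, bound the number of registers in a knot. There are $N^{\mathrm{poly}(n)}$ contexts and knots, and they can be listed within a time bound of the same form.

**The game.** The *regions* are $(-\infty,a_0]$, $[a_p,\infty)$, and $[a_{i-1},a_i]$ for each $i$ with $\pi_i=\omega$. An *interval* of a context is a pair $x<y$ of its integer registers that lie in a common region. Consider a knot over this context and an interval $(x',y')$ of the context of one of its children. This interval *continues* $(x,y)$ if $x\le x'<y'\le y$ in the pattern of the knot. It *shrinks* $(x,y)$ if moreover $x<x'$ or $y'<y$.

Two players start at the root context. In each round, Builder picks a knot over the current context, and Spoiler picks one of its children, whose context becomes current. A *trace* of a play is a sequence of intervals, one for each context from some round on, each continuing the previous one. Builder loses if she cannot move, or if some trace shrinks infinitely often. Otherwise she wins.

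**From a skeleton to a strategy.** Let $\pi$ be realizable. By Lemma 2, some skeleton has gaps equal to the finite entries of $\pi$. At the root, Builder applies the claim to each $o$ with $Y=O$. Afterwards she maintains objects $d$ and $e$ of the skeleton that correspond to self and parent. She applies the claim to $d$, with $Y=\{e\}$ in the inverse case and $Y=O$ in the nominal case. She always plays the pattern of the actual values. A trace then corresponds to a nested sequence of bounded intervals of integers, which shrinks only finitely often. So Builder wins.

**Solving the game.** A nondeterministic Büchi automaton with $O(m^2)$ states can read a play and guess a trace that shrinks infinitely often. A Büchi automaton with $k$ states has an equivalent deterministic parity automaton with $2^{O(k\log k)}$ states and $O(k)$ priorities (Piterman 2007). Taking the product gives a parity game with $N^{\mathrm{poly}(n)}$ positions and polynomially many priorities. A parity game with $v$ positions and $c$ priorities can be solved in time $v^{O(c)}$, and its winner has a positional winning strategy (Zielonka 1998). So the winner of our game can be found in time $N^{\mathrm{poly}(n)}$.

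**From a strategy to a skeleton.** Let $\sigma$ be a positional winning strategy for Builder in the product game. Form a directed multigraph whose vertices are the pairs $(u,I)$, where $u$ is a position of Builder reachable under $\sigma$ and $I$ is an interval of its context. For each child of the knot $\sigma(u)$, leading to a position $u'$, draw an edge from $(u,I)$ to $(u',I')$ whenever $I'$ continues $I$. Mark the edge if $I'$ shrinks $I$.

No marked edge lies on a cycle, since otherwise Spoiler could reach the cycle and repeat it forever. Let $h=N^{\mathrm{poly}(n)}$ bound the number of vertices. The marked edges on a walk have distinct sources, so the largest number $s(u,I)$ of marked edges on a walk from $(u,I)$ is at most $h$. Put $\beta=2m$ and $W=\beta^{h+1}$.

Unfold $\sigma$ into a tree of knots. We assign values to registers from the root downwards, maintaining at each node with position $u$ the following invariant.

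> (∗) The values match the pattern of the context, and each interval $I$ of the context has length $|I|\ge\beta^{s(u,I)+1}$.

At the root, choose values ordered as in $f$, with gap $\pi_i$ where $\pi_i$ is finite and gap $W$ elsewhere. The only intervals are the latter gaps, so (∗) holds.

Assume (∗) at a node, and consider the new registers of its knot. A register equivalent to an old one receives the same value. Rational, real, and string registers can be given values that respect the ordering, by density and infinity. A register with an offset receives the value that the offset dictates.

The old integer values cut the regions into bounded *cells* and two unbounded cells. Every remaining register lies strictly inside a cell. A bounded cell is an interval of the context, so its length $\ell$ is at least $\beta$. It has to receive fewer than $m$ distinct new values. We place them, in the required order, at distances $\lfloor\ell/m\rfloor,2\lfloor\ell/m\rfloor,\dots$ from its left end. This divides the cell into *pieces* of length at least $\lfloor\ell/m\rfloor\ge\ell/\beta$. In an unbounded cell, we place the new values at distances $W,2W,\dots$ from its finite end. The values now match the pattern of the knot.

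Let $I'$ be an interval of a child with position $u'$. If an endpoint of $I'$ lies strictly inside an unbounded cell, then $|I'|\ge W$, which suffices. Otherwise, let $I$ be a shortest interval of the old context that contains $I'$. It exists because the finite endpoints of regions are anchors. If $I'$ and $I$ have the same endpoints, then $s(u',I')\le s(u,I)$ and the required bound is inherited. If not, then $I'$ shrinks $I$, so $s(u',I')\le s(u,I)-1$. By minimality of $I$, the interval $I'$ overlaps the interior of every cell within $I$. Its endpoints are endpoints of pieces, so it contains a whole piece of each such cell. Hence

$$|I'|\ \ge\ |I|/\beta\ \ge\ \beta^{s(u,I)}\ \ge\ \beta^{s(u',I')+1}.$$

This establishes (∗) at all children.

Finally, take as objects the members of $O$ and the children in the tree. Recursively replace each child of multiplicity $\mu$ by $\mu$ copies of it and of its subtree, all with the same values. Interpret roles according to the links, and concept names and local constraints according to the types. The neighbours of each object are then exactly those described by its star. Since the stars are correct, induction on concepts shows that each object satisfies exactly the concepts of $\mathsf{cl}(K)$ in its type. The conditions on links give the remaining assertions.

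We have built a skeleton whose gap vector is $\pi$ with $\omega$ replaced by $W$. Thus Builder wins iff $\pi$ is realizable, which proves the first statement. The second follows from upward closure, since $W\le2^{N^{q(n)}}$ for a suitable $q$. ∎

**Theorem 1.** Satisfiability of KBs over basic arithmetic is ExpTime-complete.

*Proof.* Hardness is inherited from ALC. For the upper bound, list the feasible types using Lemma 1. Then go through all frames $f$ and all cases of $\chi_f$ whose real and string parts are satisfiable. Let $L$ be the linear part of such a case, extended by integer variables $g_i$ with $g_i=a_i-a_{i-1}$ and $g_i\ge1$. By Lemma 2, it remains to decide whether $L$ has a solution with $g\in U_f$.

Let $P$ be the polyhedron obtained from $L$ by dropping integrality and weakening the strict inequalities. We may assume that it is nonempty. Let $J$ be the set of indices $i$ such that $g_i$ is unbounded on $P$. Linear programming yields $J$, and a number $N\ge2$ of polynomial bit size that bounds all other $g_i$ on $P$.

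For each $i\in J$, the recession cone of $P$ contains a rational vector with positive $g_i$-coordinate. In every vector of this cone, all $g_j$-coordinates are nonnegative, and those with $j\notin J$ are zero. Summing and clearing denominators gives an integer vector $r$ in the cone whose $g_i$-coordinate is positive exactly for $i\in J$. If $z$ solves $L$, then so does $z+tr$ for every $t\in\mathbb N$, because adding $r$ preserves integrality and does not decrease the slack of any inequality.

For a solution $z$, let $\pi(z)$ be its gap vector with the entries in $J$ replaced by $\omega$. If the gap vector of $z$ is in $U_f$, then $\pi(z)$ is realizable. Conversely, suppose that $g\le\pi(z)$ for some $g\in U_f$. For large $t$, the gap vector of $z+tr$ is at least $g$, and hence in $U_f$.

So it suffices to find a solution $z$ with $\pi(z)$ realizable. Try all values in $\{1,\dots,N\}$ for the $g_i$ with $i\notin J$. For each choice, check that $L$ has a solution with these values, and apply Lemma 3 to the resulting profile. There are at most $N^p$ choices, and $N=2^{\mathrm{poly}(n)}$, so the whole procedure takes exponential time. ∎

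Private features enter this proof only through feasibility and $\chi_f$. They may therefore range over further datatypes, provided that constraints over each of these, including equalities between features, have an ExpTime satisfiability problem.

For other arithmetics we compute $U_f$ explicitly. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. The class Tower consists of the problems decidable in time $\mathrm{tow}(e(n))$ for an elementary function $e$. Hardness for it is under elementary reductions (Schmitz 2016).

**Theorem 2.** Given $K$, its feasible types, and a frame $f$, one can compute in time $\mathrm{tow}(\mathrm{poly}(n))$ a finite set $\Gamma_f$ whose upward closure is $U_f$. Consequently, KB satisfiability is decidable over every arithmetic with decidable constraint satisfiability, and is in Tower over exponential arithmetic.

*Proof.* Let $N_0=2$ and $N_{j+1}=2^{N_j^{q(n)}}$. Take $g\in U_f$. It has $p$ entries, so for some $j\le p$ no entry lies in $(N_j,N_{j+1}]$. Replacing the entries above $N_j$ by $\omega$ gives a realizable profile. By Lemma 3, replacing them by $N_{j+1}$ instead gives a vector in $U_f$, and this vector is at most $g$. So we can take

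$$\Gamma_f=U_f\cap\{1,\dots,N_{p+1}\}^p.$$

A profile without $\omega$ is realizable iff it belongs to $U_f$, so Lemma 3 computes $\Gamma_f$ in the stated time.

By Lemma 2, $K$ is satisfiable iff, for some $f$, the constraint

$$\chi_f\ \wedge\ \bigvee_{g\in\Gamma_f}\ \bigwedge_{i=1}^p a_{i-1}+g_i\le a_i$$

is satisfiable. Deciding this and listing the feasible types both need only constraint satisfiability, which is elementary for exponential arithmetic by Lemma 1. ∎

### 3.4 Decision Tables and Decision Requirements Graphs

A *decision table* has a set of features called its *outputs*, and a list of rules ordered by a priority $\prec$. A *rule* $r$ consists of a constraint $\mathsf{If}_r$ and, for each output $b$, a term $\mathsf{Then}_r(b)$ of the datatype of $b$. An output may also have a default term.

The table is evaluated by selecting the first rule whose condition holds. Each output takes the value of its term in that rule, and is undefined if the term is. If no condition holds, the defaults are used, and outputs without a default are undefined. Range checks on computed values can be written into the conditions.

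A *DRG* is a sequence of tables with disjoint outputs, some of which are marked as *output tables*. Conditions and terms may use outputs of earlier tables only. The other features they use are the *input data*. The tables are evaluated in order.

## 4 Semantic Decision Models

### 4.1 Decision Knowledge Bases

A *DKB* is a triple $\langle K,G,C\rangle$ of a KB, a DRG over the same arithmetic, and a concept name $C$, the *bridge concept*, such that:

- **(R3)** the outputs of $G$ do not occur in $K$.

The input data may be public or private. In a model of $K$, the DRG is evaluated separately at each object.

Calvanese et al. (2019) instead read tables as axioms, so that facets can exclude objects, and an output without a default is left open when no rule fires. This reading remains available, even for tables with arithmetic, whenever the features involved are private: the axioms are written as local constraints in the TBox. In particular, the $\mathsf{ALCH}(\mathfrak D)$ encoding of any of their DKBs is a KB over basic arithmetic.

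### 4.2 Reasoning Tasks

A *test* $(\Phi,\psi)$ consists of a concept $\Phi$ and a constraint $\psi$ over features and outputs. Adding $\Phi$ to $K$ must preserve (R1)–(R3). The test *succeeds* if some model of $K$ has an instance of $\Phi$ at which $\psi$ holds after $G$ has been evaluated. It *succeeds at $o$* if this instance can be the named object $o$.

Below, $r$ and $r'$ range over the rules of a given table, and $v$ is a given constant.

- **Compatibility with "unique hit".** No test $(C,\mathsf{If}_r\wedge\mathsf{If}_{r'})$ with $r\ne r'$ succeeds.
- **Compatibility with "any hit".** No test $(C,\mathsf{If}_r\wedge\mathsf{If}_{r'}\wedge\neg\bigwedge_b\mathsf{Then}_r(b)\simeq\mathsf{Then}_{r'}(b))$ succeeds.
- **Compatibility with "priority hit".** Every test $(C,\neg\mathsf{If}_r\wedge\mathsf{If}_{r'})$ with $r\prec r'$ succeeds.
- **I/O relationship.** For given $o$ and output $b$, the test $(\top,\neg(b=v))$ does not succeed at $o$.
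- **Output coverage.** For a given output $b$, the test $(C,b=v)$ succeeds.
- **Completeness.** No test $(C,\bigwedge_F F=F\ \wedge\ \neg(b=b))$ succeeds, where $F$ ranges over the input data and $b$ is an output of an output table.
- **Output determinability.** For a given template $\Phi$, no test $(\Phi,\neg(b=b))$ succeeds, where $b$ is an output of an output table.

For priority hit and output coverage, we use the satisfiability reading of the algorithms of Calvanese et al. (2019, Theorem 3). The checks made by those algorithms are tests over the encoded KB with $G$ empty. Our upper bounds hold for all tests, and so they cover their setting.

## 5 Reasoning on Decision Knowledge Bases

### 5.1 From Tasks to Satisfiability and Back

**Lemma 4.** Every test, and hence every task, can be decided by polynomially many satisfiability checks on KBs of polynomial size over the same arithmetic.

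*Proof.* Let $\mathsf{Ev}$ be the conjunction, over all tables and their rules $r$, of

$$\Big(\mathsf{If}_r\wedge\bigwedge_{r'\prec r}\neg\mathsf{If}_{r'}\Big)\ \to\ \bigwedge_b b\simeq\mathsf{Then}_r(b),$$

together with the corresponding implication for each table when none of its conditions holds. Every partial assignment to the input data extends in exactly one way to the outputs so that $\mathsf{Ev}$ holds, namely by evaluating $G$.

Add $\Phi(o)$ to $K$, and conjoin $\mathsf{Ev}\wedge\psi$, applied to $o$, to the ABox constraint. By (R3), the resulting KB is satisfiable iff the test succeeds at $o$. If no object is prescribed, try each name in $K$ or $\Phi$, and one fresh name. ∎

**Lemma 5.** Let $T$ be a TBox without nominals, $C$ a concept name, and $\Psi$ a constraint that holds only when all its features are defined. The question whether some model of $T$ has an instance of $C$ satisfying $\Psi$ reduces in polynomial time to each task or its complement, using a single table. The assumption on $\Psi$ is needed only for completeness.

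*Proof.* We use one fresh output $b$, and write rules as pairs of a condition and a value. Each of the following is equivalent to a positive answer.

- For the table $\langle\Psi,1\rangle\prec\langle\mathit{true},0\rangle$: unique hit fails; any hit fails; the value $1$ is covered; with the ABox $\{C(o)\}$, the I/O relationship fails for $o$ and the value $0$.
- For the table $\langle\neg\Psi,0\rangle\prec\langle\mathit{true},1\rangle$: priority hit holds.
- For the table with the single rule $\langle\neg\Psi,0\rangle$: completeness fails; determinability fails for the template $C$. ∎

### 5.2 Complexity of the Reasoning Tasks

Recall that DKBs satisfy (R1)–(R3) by definition.

**Theorem 3.** Each of the seven reasoning tasks is ExpTime-complete for DKBs over basic arithmetic.

*Proof.* Membership follows from Lemma 4 and Theorem 1. Hardness follows from Lemma 5 with $\Psi=\mathit{true}$, since concept satisfiability with respect to ALC TBoxes is ExpTime-hard (Baader et al. 2007). ∎

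**Theorem 4.** For any arithmetic, the seven tasks are all decidable iff satisfiability of its constraints is decidable.

*Proof.* One direction follows from Lemma 4 and Theorem 2. For the other, Lemma 5 with $T=\emptyset$ reduces constraint satisfiability to output coverage. ∎

In particular, products of integer terms cannot be added to basic arithmetic, because solvability of Diophantine equations is undecidable (Matiyasevich 1993). Exponentiation can be added, at a high price.

**Theorem 5.** Each of the seven tasks is Tower-complete for DKBs over exponential arithmetic. Hardness holds already for a single table and an ALC TBox with integer comparisons and no local constraints.

*Proof.* Membership follows from Lemma 4 and Theorem 2. For hardness we start from the following problem: given a deterministic two-counter machine and $k$ in unary, does the machine halt within $\mathrm{tow}(k)$ steps when started with zero counters? This is Tower-hard, because such machines simulate Turing machines with elementary overhead (Minsky 1967).

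**Encoding of clauses.** Consider a finite set of clauses

$$P(x_1,\dots,x_a)\leftarrow\theta\wedge Q_1(\bar z_1)\wedge\dots\wedge Q_l(\bar z_l)$$

over integer variables $x_1,\dots,x_v$, where $\theta$ is a conjunction of order conditions on variables and constants. A family of relations on $\mathbb Z$ is *supported* if each of its tuples is the head of a ground clause instance whose body holds in the family.

Take integer features $X_1,\dots,X_v$, made total by the axioms $\top\sqsubseteq\exists(X_i).(x_1=x_1)$. Take a concept name for each predicate, and a role $R_{\gamma,j}$ for the $j$-th body atom of each clause $\gamma$. Let $Z_{j,i}$ be the feature for the $i$-th variable of $\bar z_j$. For each predicate $P$, add the following inclusion, where $\gamma$ ranges over the clauses with head $P$:

$$P\sqsubseteq\bigsqcup_\gamma\Big(\exists(X_1,\dots,X_v).\theta\ \sqcap\ \mathop{\sqcap}_j\big(\exists R_{\gamma,j}.Q_j\ \sqcap\ \mathop{\sqcap}_i\neg\exists(Z_{j,i},\,R_{\gamma,j}{\cdot}X_i).(x_1\ne x_2)\big)\Big).$$

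In any model, the argument values carried by the instances of the predicates form a supported family. Conversely, any derivation tree, finite or infinite, gives a model. Its nodes are the objects, and each carries the values of the variables of its clause instance, with $0$ for unused variables.

**Encoding of the successor relation.** All predicates below have additional first arguments $h_0,\dots,h_k$. These are passed on unchanged, and we omit them. A constant argument abbreviates a variable equated with that constant. For $0\le i<k$, the clauses are:

$$
\begin{aligned}
S_0(x,x')&\leftarrow x=0\wedge x'=1\\
B_i(c,u,v)&\leftarrow c=0\wedge u<v\\
B_i(c,u,v)&\leftarrow S_i(c',c)\wedge B_i(c',u,w)\wedge B_i(c',w,v)\\
E_i(c,u,v,x,x')&\leftarrow c=0\wedge u=x\wedge x<x'\wedge x'=v\\
E_i(c,u,v,x,x')&\leftarrow S_i(c',c)\wedge E_i(c',u,w,x,x')\wedge B_i(c',w,v)\\
E_i(c,u,v,x,x')&\leftarrow S_i(c',c)\wedge B_i(c',u,w)\wedge E_i(c',w,v,x,x')\\
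S_{i+1}(x,x')&\leftarrow E_i(h_i,0,h_{i+1},x,x')
\end{aligned}
$$

*Claim.* Suppose that $h_j=\mathrm{tow}(j)$ for all $j\le i$. In every supported family, $S_i(x,x')$ implies $0\le x$ and $x'=x+1\le h_i$. Conversely, every such pair has a finite derivation.

This is clear for $i=0$. Assume it for $i$. In a supported family, the first argument $c$ of $B_i$ and $E_i$ is then nonnegative, and it decreases by one in each recursive call. By induction on $c$:

- $B_i(c,u,v)$ implies $v-u\ge2^c$;
- $E_i(c,u,v,x,x')$ implies $u\le x<x'\le v$ and $(x-u)+(v-x')\ge2^c-1$.

If $h_{i+1}=2^{h_i}$, then $S_{i+1}(x,x')$ implies $0\le x<x'\le h_{i+1}$ and $x+h_{i+1}-x'\ge h_{i+1}-1$. Hence $x'=x+1$.

Conversely, let $0\le c\le h_i$ and $v-u=2^c$. Choosing the midpoint for $w$ at every step derives $B_i(c,u,v)$, and also $E_i(c,u,v,x,x+1)$ for each $x$ with $u\le x<v$. This proves the claim.

**Encoding of the machine.** For each state $e$, take a predicate $\mathit{Run}_e(t,y,z)$, meaning that the machine halts within $t$ steps from state $e$ with counters $y,z$. The halting state has a clause with body $\mathit{true}$. An instruction at $e$ that increments $y$ and moves to $e'$ gives

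$$\mathit{Run}_e(t,y,z)\leftarrow S_k(t',t)\wedge S_k(y,y')\wedge\mathit{Run}_{e'}(t',y',z).$$

An instruction that moves to $e'$ if $y=0$, and otherwise decrements $y$ and moves to $e''$, gives

$$
\begin{aligned}
\mathit{Run}_e(t,y,z)&\leftarrow S_k(t',t)\wedge y=0\wedge\mathit{Run}_{e'}(t',y,z),\\
\mathit{Run}_e(t,y,z)&\leftarrow S_k(t',t)\wedge S_k(y',y)\wedge\mathit{Run}_{e''}(t',y',z).
\end{aligned}
$$

The second counter is treated alike. Finally, add $\mathit{Goal}\leftarrow\mathit{Run}_{e_0}(h_k,0,0)$ for the initial state $e_0$.

Let $h_i=\mathrm{tow}(i)$ for all $i$. If $\mathit{Goal}$ holds in a supported family, then the claim and induction on $t$ show that the machine halts within $h_k$ steps. If the machine does so, its counters never exceed $h_k$, and $\mathit{Goal}$ has a finite derivation.

Let $H_0,\dots,H_k$ be the features for $h_0,\dots,h_k$, and let

$$\Psi\ =\ (H_0=1)\wedge\bigwedge_{i<k}H_{i+1}=2^{H_i}.$$

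The machine halts within $\mathrm{tow}(k)$ steps iff some model has an instance of $\mathit{Goal}$ satisfying $\Psi$. Lemma 5 completes the proof. ∎

The construction also shows that the sets $\Gamma_f$ of Theorem 2 have no elementary size bound. For $k\ge2$, add the clause $\mathit{Top}\leftarrow B_{k-1}(h_{k-1},0,h_k)$ and the assertion $\mathit{Top}(o)$. The derivation with $h_i=\mathrm{tow}(i)$ gives a frame $f$ and a vector in $U_f$ whose last entry is $\mathrm{tow}(k)-\mathrm{tow}(k-1)$. Lowering this entry by one leaves $U_f$, because $B_{k-1}$ forces $h_k\ge2^{h_{k-1}}$. So every set generating $U_f$ contains a vector with this last entry.

### 5.3 Necessity of the Restrictions

Without (R1), reasoning is NExpTime-hard even without datatypes (Tobies 2000). For the other two restrictions, we adapt the known undecidability argument for arithmetic concrete domains (Lutz 2004).

**Proposition 1.** Over basic arithmetic, output coverage becomes undecidable if (R2) is dropped. The same holds if (R3) is dropped, so that the TBox may constrain the outputs computed at each object.

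*Proof.* Take the clauses for $\mathit{Run}$ and $\mathit{Goal}$. Remove the arguments $t$ and $h_0,\dots,h_k$, the atoms $S_k(t',t)$, and the clause for the halting state. Replace $S_k$ by a predicate $S$ whose only axiom is

$$S\sqsubseteq\exists(X_1).(x_1\ge0)\sqcap[X_2=X_1+1].$$

Then $\mathit{Goal}$ is satisfiable iff the machine never halts. This violates only (R2). Alternatively, let a table compute $b=X_2-X_1$, and replace the local constraint by $[b=1]$. This violates only (R3). In both cases, $\mathit{Goal}$ is satisfiable iff a table with the single rule $\langle\mathit{true},1\rangle$ covers $1$ for the bridge concept $\mathit{Goal}$. ∎

## 6 Related Work

DKBs and their reasoning tasks are due to Calvanese et al. (2019). Their upper bound adapts the knots of Ortiz et al. (2008), and our knots extend theirs with order patterns and multiplicities. Constraints within a single object were studied by Haarslev et al. (2001) and, for linear arithmetic, by Alrabbaa et al. (2023). Our treatment of private features follows that approach.

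Comparisons across objects over $\omega$-admissible domains, such as the ordered rationals, go back to Lutz and Miličić (2007). Borgwardt et al. (2024) obtained the ExpTime bound, and Baader et al. (2025) added nominals and expressive counting, using sparse solutions as we do for stars. For the integers, ExpTime bounds are due to Labai et al. (2020) and Demri and Quaas (2025).

The work closest to Theorem 1 is that of Demri and Gu (2026). They handle ALCO over the integers, and also inverse roles and constraint assertions over a class of domains that includes the rationals. Their assertions use the same predicates as the ontology. Theorem 1 allows assertions with addition, which would be undecidable in the TBox, and it combines integer comparisons with inverse roles and number restrictions. It does not cover every feature of these earlier logics: we treat neither spatial domains, nor the richer counting of Baader et al., nor the longer paths of Labai et al.

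The idea of replacing integer satisfiability by an $\omega$-regular condition that is exact on regular structures comes from Demri and D'Souza (2007). It was developed for trees by Labai et al. and by Demri and Quaas, who also record exact values between constants. Lemma 3 follows this plan. Its nested intervals give explicit bounds, and it allows gaps of fixed and of unspecified length to alternate.

Descriptions by lower bounds on gaps are known for Datalog over ordered domains (Revesz 1993; Grohe and Schwandtner 2009). Theorem 2 gives such a description for ontologies, whose models may be infinite. Computing an upward closed set through queries with $\omega$-entries is an idea of Valk and Jantzen (1985), and the nested counters in Theorem 5 are in the tradition of Stockmeyer (1974).

## 7 Conclusions

Under (R1)–(R3), the ExpTime bound for DKBs survives when tables compute with linear arithmetic, or with polynomial arithmetic over the reals, on values that the ontology compares across objects. For richer arithmetic, the ontology never destroys decidability, but it can raise the complexity from elementary to Tower-complete.

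Two questions remain open here. One is the complexity when the ontology may compare integer features with rational or real ones. The other, raised by Calvanese et al. (2019), is which lightweight ontology languages give DKBs of low data complexity.

## References

Alrabbaa, C., Baader, F., Borgwardt, S., Koopmann, P., and Kovtunova, A. 2023. Combining proofs for description logic and concrete domain reasoning. arXiv:2308.03705.

Baader, F., Borgwardt, S., De Bortoli, F., and Koopmann, P. 2025. Concrete domains meet expressive cardinality restrictions in description logics. arXiv:2505.21103.

Baader, F., Calvanese, D., McGuinness, D., Nardi, D., and Patel-Schneider, P. F., Eds. 2007. *The Description Logic Handbook*, 2nd ed. Cambridge University Press.

Borgwardt, S., De Bortoli, F., and Koopmann, P. 2024. The precise complexity of reasoning in ALC with ω-admissible concrete domains. arXiv:2405.19096.

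Calvanese, D., Montali, M., Dumas, M., and Maggi, F. M. 2019. Semantic DMN: Formalizing and reasoning about decisions in the presence of background knowledge. *Theory and Practice of Logic Programming 19*. arXiv:1807.11615.

Canny, J. 1988. Some algebraic and geometric computations in PSPACE. In *Proc. of STOC*.

Chistikov, D., Mansutti, A., and Starchak, M. R. 2024. Integer linear-exponential programming in NP by quantifier elimination. In *Proc. of ICALP*. arXiv:2407.07083.

Demri, S. and D'Souza, D. 2007. An automata-theoretic approach to constraint LTL. *Information and Computation 205*.

Demri, S. and Gu, T. 2026. Robustness of constraint automata for description logics with concrete domains. arXiv:2601.19644.

Demri, S. and Quaas, K. 2025. Constraint automata on infinite data trees: From CTL(Z)/CTL*(Z) to decision procedures. *Logical Methods in Computer Science*. arXiv:2302.05327.

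Eisenbrand, F. and Shmonin, G. 2006. Carathéodory bounds for integer cones. *Operations Research Letters 34*.

Grohe, M. and Schwandtner, G. 2009. The complexity of Datalog on linear orders. *Logical Methods in Computer Science 5*. arXiv:0902.1179.

Haarslev, V., Möller, R., and Wessel, M. 2001. The description logic ALCNH_R+ extended with concrete domains: A practically motivated approach. In *Proc. of IJCAR*.

Labai, N., Ortiz, M., and Šimkus, M. 2020. An ExpTime upper bound for ALC with integers. In *Proc. of KR*. arXiv:2006.02078.

Lutz, C. 2004. NExpTime-complete description logics with concrete domains. *ACM Trans. on Computational Logic 5*.

Lutz, C. and Miličić, M. 2007. A tableau algorithm for description logics with concrete domains and general TBoxes. *J. of Automated Reasoning 38*.

Matiyasevich, Y. 1993. *Hilbert's Tenth Problem*. MIT Press.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

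OMG. 2016. *Decision Model and Notation (DMN) 1.1*.

Ortiz, M., Šimkus, M., and Eiter, T. 2008. Worst-case optimal conjunctive query answering for an expressive description logic without inverses. In *Proc. of AAAI*.

Piterman, N. 2007. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science 3*.

Revesz, P. Z. 1993. A closed-form evaluation for Datalog queries with integer (gap)-order constraints. *Theoretical Computer Science 116*.

Schmitz, S. 2016. Complexity hierarchies beyond Elementary. *ACM Trans. on Computation Theory 8*.

Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley.

Stockmeyer, L. J. 1974. *The Complexity of Decision Problems in Automata Theory and Logic*. Ph.D. thesis, MIT.

Tobies, S. 2000. The complexity of reasoning with cardinality restrictions and nominals in expressive description logics. *J. of Artificial Intelligence Research 12*.

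Valk, R. and Jantzen, M. 1985. The residue of vector sets with applications to decidability problems in Petri nets. *Acta Informatica 21*.

Zielonka, W. 1998. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science 200*.
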